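\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bm}{\boldsymbol}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Prediction Error Bound for Parallelized Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Parallelized RNN (ParaRNN) is a recurrent neural network with block diagonal recurrent matrices. Cai, Li, Huang and Li bound its prediction error in nonparametric regression by translating ParaRNNs into feedforward networks and back, and then importing the approximation and complexity theory of the latter. This paper gives a direct proof that imports no theorem about neural networks. One diagonal recurrent layer stores the input sequence. One function, the distance to the nearest integer, then locates the input on a grid, retrieves the Taylor coefficients and carries out the multiplications. The estimation error is bounded by counting sign patterns and symmetrizing once. Apart from textbook facts, only Warren's bound on sign patterns of polynomials is used. The theorem is obtained at full strength, with smaller networks, a smaller approximation constant and fewer logarithmic factors.
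\end{abstract}
\textit{Keywords}: approximation theory, nonparametric regression, offset Rademacher complexity, recurrent neural network, triangle wave

\section{Introduction}
Recurrent neural networks (RNNs) are increasingly used as nonparametric estimators for time-dependent data, and a basic question is whether they attain the classical rates of convergence. \citet{jiao2024} answer it for deep RNNs with the rectified linear unit (ReLU) activation. \citet{cai2026} introduce the Parallelized RNN (ParaRNN), whose recurrent matrices are block diagonal, and show that this restriction does not affect the rate. Their main theoretical result, Theorem 5, is a non-asymptotic bound on the prediction error of the least squares estimator, with an explicit approximation term.

The existing proof, which follows \citet{jiao2024}, is indirect. A feedforward neural network (FNN) with the required accuracy is taken from Corollary 3.1 of \citet{jiao2023}, which rests in turn on the constructions of \citet{lu2021}. This FNN is converted into a partially activated ParaRNN by inverting a matrix of binomial coefficients \citep{song2023}, and then into a genuine ParaRNN of twice the depth. A third conversion, in the opposite direction, gives access to the pseudo-dimension bound of \citet{bartlett2019}. The response is finally truncated so that Theorem 11.4 of \citet{gyorfi2002} applies. The present paper dispenses with the three conversions and with all of these imported results; see Table \ref{tab:compare}.

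\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, including those inside cited results.}
\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.41\textwidth}p{0.3\textwidth}}
\toprule
Task & Existing proof & This paper\\
\midrule
Reading the input & Auxiliary network class, binomial identities, doubling of layers & One diagonal layer\\
Locating the cell & Step function networks & The formula $t\pm\mathrm{dist}(t,\mathbb{Z})$\\
Taylor coefficients & Exact extraction, bit by bit & One value of $\mathrm{dist}(\cdot,\mathbb{Z})$ each\\
Cell boundaries & Exceptional strips, iterated medians & One maximum\\
Covering number & Conversion to an FNN, pseudo-dimension & Direct count of sign patterns\\
Stochastic error & Truncation, uniform ratio inequality & One symmetrization\\
\bottomrule
\end{tabular}
\end{table}

Several ideas used here are known. \citet{orvieto2024} show that a diagonal linear recurrence stores a sequence through a Vandermonde matrix. Packing many values into the digits of one weight goes back to \citet{bartlett1998}. It underlies the fast approximation rates of \citet{yarotsky2018}, \citet{yz2020} and \citet{lu2021}, and we keep the plan of storing local Taylor polynomials. Iterated triangle waves are due to \citet{telgarsky2016}, and their use for squaring to \citet{yarotsky2017}. Digits are read with periodic or sawtooth functions by \citet{piantadosi2018}, \citet{yz2020} and \citet{shen2022}. Our penalized maximum is modeled on the extension formula of \citet{mcshane1934}. On the statistical side, we count sign patterns as in \citet{bartlett1998,bartlett2019}; see \citet{koiran1998} for RNNs. The symmetrization is the offset method of \citet{liang2015}, whose role in deep regression is reviewed by \citet{jiao2026}.

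The closest recent work on the approximation step is \citet{nagler2026}, who obtains a logarithmically sharper rate for FNNs with bounded weights and simplifies several standard components. That construction retains interpolation networks, digit extraction and median smoothing, and its theorem leaves the constants unspecified. Our aim is a short route to the explicit bound for ParaRNNs.

The contribution is threefold: (i) the approximation bound is derived from scratch, and the rounding formula together with the penalized maximum removes all exceptional regions from the argument; (ii) the estimation error is bounded on the recurrent network itself; (iii) the resulting prediction bound is somewhat stronger than the original. Section \ref{sec:motivation} explains the construction, Section \ref{sec:model} defines the model, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses them. Complete proofs are in the Supplementary Material, which follows the references.

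\section{Motivation}\label{sec:motivation}
\subsection{Storing a Sequence}
Let $\sigma(t)=\max\{t,0\}$. If the inputs and $\lambda$ are nonnegative, the activation in $h_t=\sigma(\lambda h_{t-1}+x_t)$, $h_0=0$, has no effect. Hence $h_T$ is the value at $\lambda$ of a polynomial with coefficients $x_1,\dots,x_T$, and $T$ such values determine the sequence. The remaining layers need no memory.

\subsection{Three Uses of the Triangle Wave}
Let $\tau(t)=\mathrm{dist}(t,\mathbb{Z})$. A deep network computes $\tau$ on a long interval cheaply, since $\tau(b\tau(t))=\tau(bt)$ for integers $b$. This function does all three jobs needed to evaluate a piecewise polynomial. It squares, because $t^2-b^{-2}\tau(bt)^2$ is piecewise linear. It reads digits, because $\tau(B^v\theta)$ ignores the first $v$ base-$B$ digits of $\theta$. It also rounds, because one of $t\pm\tau(t)$ is a nearest integer to $t$.

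A continuous network cannot switch abruptly between these two signs, so we try both. A sign is correct exactly when $\tau(t\pm\tau(t))=0$. We subtract a large multiple of this quantity from each candidate output and take the maximum.

\section{Parallelized Recurrent Neural Network}\label{sec:model}
Fix a width $d$, a block size $d_s$ dividing $d$, a depth $L$ and a bound $U>0$. For an input $\bm X=(\bm x_1,\dots,\bm x_T)\in\R^{\din\times T}$, a ParaRNN sets $\bm h_{t,0}=\bm P\bm x_t\in\R^d$ and $\bm h_{0,l}=\bm 0$, and computes
\[
\bm h_{t,l}=\sigma(\bm W_{h,l}\bm h_{t-1,l}+\bm W_{x,l}\bm h_{t,l-1}+\bm b_l),\qquad
\mathcal N(\bm X)[t]=\bm Q\,\sigma(\bm W_f\bm h_{t,L}+\bm b_f)\in\R^{\dout}
\]
for $1\le t\le T$ and $1\le l\le L$. All $\bm W$'s are $d\times d$ matrices, and each $\bm W_{h,l}$ is block diagonal with blocks of size $d_s$. Let $\cF=\cF^{(T)}_{\din,\dout,d,d_s,L,U}$ consist of the maps $\bm X\mapsto\mathcal N(\bm X)[T]$ for which $\|\mathcal N(\bm X)[t]\|_\infty\le U$ at all $t$ and all $\bm X\in\R^{\din\times T}$. This is the class studied by \citet{cai2026}. We write $D=\din T$ and identify $\R^{\din\times T}$ with $\R^D$.

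\section{Theoretical Justifications}\label{sec:theory}
\subsection{Approximation Theory}
Write $\beta=k+\omega$ with an integer $k\ge0$ and $\omega\in(0,1]$, and let $r=k+1$.

\begin{definition}[H\"older class]
The class $\mathcal H^\beta(U)$ consists of the $k$ times continuously differentiable $f:[0,1]^D\to\R$ such that $|\partial^{\bm\alpha}f|\le U$ for $|\bm\alpha|\le k$, and $|\partial^{\bm\alpha}f(\bm x)-\partial^{\bm\alpha}f(\bm y)|\le U\|\bm x-\bm y\|_2^\omega$ for $|\bm\alpha|=k$.
\end{definition}
\citet{cai2026} bound the sum of these norms by $U$, so their class is contained in this one.

\begin{theorem}[Approximation error]\label{thm:approx}
Let $f:[0,1]^D\to\R^{\dout}$ have components in $\mathcal H^\beta(U)$, and let $I,J$ be positive integers with
\begin{equation}\label{eq:size}
d\ge27r2^DD^r\dout J\quad\text{and}\quad L\ge6r^2I\lceil\log_2(8I)\rceil+D+1.
\end{equation}
Then some $\phi\in\cF$ satisfies
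\[
\sup_{\bm X\in[0,1]^D}\|\phi(\bm X)-f(\bm X)\|_\infty\le5Ur^2D^{k+1/2}(JI)^{-2\beta/D}.
\]
\end{theorem}

Theorem 3 of \citet{cai2026} uses the width and depth
\begin{equation}\label{eq:original-size}
\begin{split}
d&=76(\lfloor\beta\rfloor+1)^23^D\din D^{\lfloor\beta\rfloor+1}\dout J\lceil\log_2(8J)\rceil+d_s,\\
L&=42(\lfloor\beta\rfloor+1)^2I\lceil\log_2(8I)\rceil+6D,
\end{split}
\end{equation}
and has the prefactor $19U(\lfloor\beta\rfloor+1)^2D^{\lfloor\beta\rfloor+(\beta\vee1)/2}$. Since $k\le\lfloor\beta\rfloor$, these values satisfy \eqref{eq:size} and that prefactor exceeds ours. Their theorem is therefore a special case.

\subsection{Non-Asymptotic Prediction Error Bounds}
Let $\dout=1$, and let $(\bm X_i,z_i)$, $1\le i\le N$, be independent copies of $(\bm X,z)\in[0,1]^D\times\R$. Put $f_0(\bm X)=\E(z\mid\bm X)$ and $\cR(\phi)=\E\{\phi(\bm X)-z\}^2$. Let $\widehat f$ be any measurable minimizer of $\sum_i\{\phi(\bm X_i)-z_i\}^2$ over $\cF$.

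\begin{assumption}\label{assump}
There is $\sigma_z>0$ with $\kappa:=\E\exp(\sigma_z|z|)<\infty$.
\end{assumption}
From here on, $C$ denotes a constant that depends only on $\sigma_z$ and $\kappa$, and may change from line to line.

\begin{theorem}[Estimation error]\label{thm:est}
If Assumption \ref{assump} holds, $U\ge1$ and $|f_0|\le U$, then
\begin{align*}
\E[\cR(\widehat f)-\cR(f_0)]\le{}&\frac{C}{N}(U+\log N)^2(d\din+d^2L)(L+T)\log\{Nd(L+T)\}\\
&+\frac32\inf_{\phi\in\cF}[\cR(\phi)-\cR(f_0)].
\end{align*}
\end{theorem}

The two theorems combine into the main result.

\begin{theorem}[Prediction error]\label{thm:main}
Let Assumption \ref{assump} hold, let $f_0\in\mathcal H^\beta(U)$ with $U\ge1$, and let $I,J$ be positive integers satisfying \eqref{eq:size}. Then, for every $N\ge2$,
\[
\E[\cR(\widehat f)-\cR(f_0)]\le CU^2(\log N)^3\frac{d^2L^2\log\max\{d,L\}}{N}+38U^2r^4D^{2k+1}(JI)^{-4\beta/D}.
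\]
\end{theorem}

Theorem 5 of \citet{cai2026} assumes \eqref{eq:original-size} and $N\gtrsim d^2L^2\log\max\{d,L\}$. It gives the bound
\[
C'U^5(\log N)^5\frac{d^2L^2\log\max\{d,L\}}{N}+542U^2(\lfloor\beta\rfloor+1)^4D^{2\lfloor\beta\rfloor+(\beta\vee1)}(JI)^{-4\beta/D},
\]
with $C'$ free of $\din,d,L,U,\beta,N,I$ and $J$. Theorem \ref{thm:main} implies this term by term, and its constant is also free of $T$. Balancing the two terms gives the minimax rate of \citet{stone1982} up to a logarithmic factor, whose exponent is $10$ in Corollary 1 of \citet{cai2026}.

\begin{corollary}\label{cor:rate}
Let Assumption \ref{assump} hold and $f_0\in\mathcal H^\beta(U)$, with $D$, $\beta$ and $U\ge1$ fixed. Put $\gamma=D/(2D+4\beta)$ and fix $\eta\in[0,\gamma]$. If $d\asymp N^\eta\log N$ and $L\asymp N^{\gamma-\eta}\log N$, then
\[
\E[\cR(\widehat f)-\cR(f_0)]=O\big(N^{-2\beta/(D+2\beta)}(\log N)^8\big).
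\]
\end{corollary}

\section{Conclusion and Discussion}\label{sec:conclusion}
The prediction error bound for ParaRNNs follows from a Vandermonde matrix, a few identities for the triangle wave, Warren's bound and one symmetrization. The approximating network uses only diagonal recurrent matrices, while the estimation bound allows arbitrary ones. Theorem \ref{thm:main} thus holds with the same constants for every block size, from $d_s=1$ to the ordinary RNN with $d_s=d$.

The proof is short partly because it uses very large weights, which the class $\cF$ permits. It says nothing about classes with bounded weights, where the choice of block size may matter. The logarithmic factors have not been optimized; \citet{nagler2026} removes them for FNNs with bounded weights under Gaussian noise.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}
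Sections \ref{app:approx} and \ref{app:est} prove the approximation and estimation bounds, and can be read independently. Section \ref{app:main} combines them.

\section{Proof of Approximation Error Bound in Theorem \ref{thm:approx}}\label{app:approx}
\subsection{Approximation by Triangle Waves}
A map on a bounded subset of a Euclidean space has \emph{size} $(w,\ell)$ if it is the restriction of $A_\ell\circ\sigma\circ A_{\ell-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_j$ are affine and each of the $\ell\ge1$ hidden layers has at most $w$ units. Both $w$ and $\ell$ may be increased, as $\sigma\circ\sigma=\sigma$. Depths add under composition, widths add when maps are run side by side, and affine operations are free. One unit carries a bounded variable through a layer, since $t=\sigma(t+c)-c$ for large $c$. This gives the following rule.

\medskip\noindent\textbf{Summation rule.} A linear combination of at most $w\ell$ terms $\sigma(\text{affine function})$ in $p$ bounded variables has size $(p+w+1,\ell)$, and the variables remain available afterwards. Indeed, each layer evaluates $w$ terms and carries the variables and the running sum.

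\medskip Throughout this section, $\tau(t)=\mathrm{dist}(t,\mathbb Z)$ and
\[
n=JI,\qquad \delta=n^{-2\beta/D},\qquad b=2J,\qquad m=2r\lceil\log_2(8I)\rceil,\qquad B=b^m.
\]
Then $m\ge6$ and $B\ge(8n)^{2r}$. In particular, $B\ge n^2$ and $1/B\le\delta/64$.

\begin{proposition}\label{prop:fnn}
For every $f\in\mathcal H^\beta(1)$, there is a function $\Phi$ of size $(27r2^DD^rJ,\,3rmI+D)$ with $|\Phi-f|\le\Delta:=5r^2D^{k+1/2}\delta$ on $[0,1]^D$.
\end{proposition}

The proof uses two lemmas.

\begin{lemma}[Wave and product]\label{lem:wave}
(i) For each integer $\ell\ge1$, the function $\tau$ on $[0,b^\ell]$ has size $(8J,\ell)$. (ii) There is $\mu:[-1,1]^2\to[-1,1]$ of size $(18J,m)$ with $|\mu(x,y)-xy|\le1/B$.
\end{lemma}
\begin{proof}
On $[-1,1]$, let $g(t)=\tau(bt)$ and $\rho(t)=t^2-b^{-2}g(t)^2$. If $j$ is a nearest integer to $bt$, then $g(t)=|bt-j|$ and $\rho(t)=2jt/b-j^2/b^2$. Both functions are thus continuous, and affine between consecutive multiples of $1/(4J)$. So both are affine functions of the same $8J$ units $\sigma(t-j/(4J))$, $-4J\le j<4J$. Since $\tau(t)\equiv\pm t\pmod 1$, the iterates of $g$ are $g^{\circ\ell}(t)=\tau(b^\ell t)$. This proves (i).

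With one more unit for the running sum, the telescoping sum
\[
S(t)=\sum_{j=0}^{m-1}b^{-2j}\rho(g^{\circ j}(t))=t^2-B^{-2}\tau(Bt)^2
\]
has size $(8J+1,m)$. As $\tau(Bt)\le\min\{B|t|,1\}$, we have $S(t)\in[0,1]$ and $t^2-S(t)\in[0,1/B]$. Now take $\mu(x,y)=S((x+y)/2)-S((x-y)/2)$.
\end{proof}

\begin{lemma}[Table]\label{lem:table}
For any $y_0,\dots,y_{n^2-1}\in[-1,1]$, there is $Y:\{0,\dots,n^2-1\}\to[-1,1]$ of size $(8J,2mI)$ with $|Y(i)-y_i|\le4/B$ for all $i$.
\end{lemma}
\begin{proof}
Write $i=(aI+v)n+u$ with integers $0\le a<J$, $0\le v<I$ and $0\le u<n$. Let $\tilde y_i=(y_i+1)/4\in[0,1/2]$, and store $I$ entries in each of the numbers
\[
\theta_{a,u}=\sum_{j=0}^{I-1}\big\lfloor B\tilde y_{(aI+j)n+u}\big\rfloor B^{-j-1}\in[0,1).
\]
The fractional part of $B^v\theta_{a,u}$ has the same first base-$B$ digit as $\tilde y_i$, so the two differ by less than $1/B$. Since $\tau$ is $1$-periodic and $1$-Lipschitz, and $\tau(\tilde y_i)=\tilde y_i$, the function
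\[
Y(i)=4\tau(B^v\theta_{a,u})-1
\]
has the required range and accuracy.

To compute $Y$, note that for an integer $t$ and $\theta\in[0,1]$,
\[
\bm 1\{t\ge0\}=\sigma(t+1)-\sigma(t),\qquad
\theta\,\bm 1\{t=0\}=\sigma(t+\theta)-2\sigma(t)+\sigma(t-\theta).
\]
The first layer carries $i$ and computes $\bm 1\{i\ge jIn\}=\bm 1\{a\ge j\}$ for $1\le j<J$. Every function of $a$, including $a$ itself and each $\theta_{a,j}$, is affine in these indicators. Next compute, in order,
\[
v=\sum_{j=1}^{I-1}\bm 1\{i-aIn\ge jn\},\qquad
\theta_{a,u}=\sum_{j=0}^{n-1}\theta_{a,j}\bm 1\{u=j\},\qquad
B^v\theta_{a,u}=\sum_{j=0}^{I-1}B^j\theta_{a,u}\bm 1\{v=j\},
\]
where $u=i-(aI+v)n$. By the two identities, each sum has at most $3JI$ terms $\sigma(\cdot)$ in at most $J+2$ variables, namely $i$, the $J-1$ indicators, $v$ and $\theta_{a,u}$. By the summation rule, each has size $(4J+3,I)$. Finally, $\tau$ on $[0,B^I]$ has size $(8J,mI)$ by Lemma \ref{lem:wave}(i). The total depth is $1+3I+mI\le2mI$.
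\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fnn}]
\textbf{Step 1 (rounding).} Let $K=\lfloor n^{2/D}\rfloor-1\ge0$. For $\bm s\in\{-1,1\}^D$ and $\bm x\in[0,1]^D$, define
\[
\nu_j=Kx_j+s_j\tau(Kx_j)\in[0,K],\qquad
\pi_{\bm s}(\bm x)=\sum_{j=1}^D\tau(\nu_j),\qquad
Z_{\bm s}=\{\bm x\in[0,1]^D:\pi_{\bm s}(\bm x)=0\}.
\]
The sets $Z_{\bm s}$ cover the cube, because one of $t\pm\tau(t)$ is always an integer. As $K\le B$, the map $\bm x\mapsto(\bm x,\bm\nu)$ has size $(9JD,m)$, and $\pi_{\bm s}$ has size $(8JD,2m)$.

On $Z_{\bm s}$ we have $\bm\nu\in\{0,\dots,K\}^D$, so $\bm\nu$ is determined by the integer $i=\sum_j\nu_j(K+1)^{j-1}<n^2$. Put $\bm\xi=\bm\nu/\max\{K,1\}\in[0,1]^D$. The distance $h=\|\bm x-\bm\xi\|_\infty$ is at most $1/(2K)$ if $K\ge1$, and at most $1$ if $K=0$. In both cases $h\le2/(K+2)\le2n^{-2/D}$.

\textbf{Step 2 (approximation on $Z_{\bm s}$).} Taylor's theorem, with $\sum_{|\bm\alpha|=k}1/\bm\alpha!=D^k/k!$ and $2^{k+1}/k!\le4$, gives
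\[
\Big|f(\bm x)-\sum_{|\bm\alpha|\le k}\frac{\partial^{\bm\alpha}f(\bm\xi)}{\bm\alpha!}(\bm x-\bm\xi)^{\bm\alpha}\Big|
\le(\sqrt Dh)^\omega\frac{(Dh)^k}{k!}\le4D^{k+1/2}\delta.
\]
The sum has at most $rD^k$ terms. In each term the coefficient is a function of $i$ with values in $[-1,1]$, so Lemma \ref{lem:table} retrieves it, with unused table entries set to zero. Multiply it by the $|\bm\alpha|$ factors $x_j-\xi_j$, one at a time, using $\mu$. All factors and intermediate values lie in $[-1,1]$, so the errors add up to at most $(4+k)/B\le4r/B$. Let $\phi_{\bm s}$ be the sum of the computed terms. Then
\begin{equation}\label{eq:local}
|\phi_{\bm s}-f|\le4D^{k+1/2}\delta+4r^2D^k/B<\Delta\quad\text{on }Z_{\bm s}.
\end{equation}
Each term, including the rounding and the carrying of $\bm x-\bm\xi$, needs width at most $19JD$ and depth at most $m+2mI+km\le3rmI$. Thus $\phi_{\bm s}$ has size $(19rD^rJ,3rmI)$. The network realizing it extends it continuously to the whole cube.

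\textbf{Step 3 (maximum).} For $\Lambda>0$, let
\[
\Phi=\max_{\bm s}\,(\phi_{\bm s}-\Lambda\pi_{\bm s}).
\]
Since the $Z_{\bm s}$ cover the cube, \eqref{eq:local} gives $\Phi\ge f-\Delta$. For the upper bound, consider the compact set where $\phi_{\bm s}\ge f+\Delta$. It is disjoint from $Z_{\bm s}$ by \eqref{eq:local}, so $\pi_{\bm s}$ is bounded away from zero on it. Hence, for large $\Lambda$, we have $\phi_{\bm s}-\Lambda\pi_{\bm s}\le f+\Delta$ on this set. The same inequality holds off the set because $\pi_{\bm s}\ge0$. Taking $\Lambda$ large enough for all $\bm s$ gives $\Phi\le f+\Delta$.

Each of the $2^D$ candidates has size $(27rD^rJ,3rmI)$. Their maximum takes $D$ more layers of width $2^D$, by $\max\{x,y\}=x+\sigma(y-x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
\begin{proof}
Apply Proposition \ref{prop:fnn} to the components of $f/U$, run the networks side by side, and multiply by $U$. By \eqref{eq:size}, this gives a map $\Phi$ of size $(d,L-1)$ within $U\Delta$ of $f$ in every component. Also $d\ge\max\{D,3\dout\}$. In what follows, unused units receive zero weights.

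Let $\bm P$ make $T$ copies of $\bm x_t$, fix distinct $\lambda_1,\dots,\lambda_T\in(0,1)$, and let the first layer compute
\[
\bm h^{(j)}_t=\sigma(\lambda_j\bm h^{(j)}_{t-1}+\bm x_t)\in\R^{\din},\qquad 1\le j\le T.
\]
On the cube all arguments of $\sigma$ are nonnegative, so $\bm h_T^{(j)}=\sum_t\lambda_j^{T-t}\bm x_t$. The Vandermonde matrix $(\lambda_j^{T-t})_{j,t}$ is invertible, and hence $\bm X$ is a linear function of $\bm h_{T,1}$. Give layers $2,\dots,L$ zero recurrent matrices, and let them be the hidden layers of $\Phi$ composed with this linear function. All recurrent matrices are diagonal, and so are admissible for every $d_s$.

Each component of $\Phi(\bm X)$ is now an affine function $y$ of $\bm h_{T,L}$. Use three units of the last layer and one row of $\bm Q$ to output
\[
\sigma(y+U)-\sigma(y-U)-\sigma(U)=\max\{-U,\min\{y,U\}\}.
\]
The outputs lie in $[-U,U]$ for all inputs and all times, so the resulting map belongs to $\cF$. Clipping does not increase the error, since the components of $f$ take values in $[-U,U]$.
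\end{proof}

\section{Proof of Estimation Error Bound in Theorem \ref{thm:est}}\label{app:est}
By the \emph{sign} of $t$ we mean $\bm 1\{t>0\}$. We use the bound of \citet{warren1968} in the following form \citep[Theorem 8.3]{anthony1999}: if $q\ge p$ and $s\ge1$, then $q$ polynomials of degree at most $s$ on $\R^p$ have at most $2(2\mathrm{e}qs/p)^p$ distinct sign vectors. The number is therefore at most $(11qs)^p$, and this also holds for $q<p$, when it is at most $2^q$.

\begin{lemma}[Covering number]\label{lem:cover}
There is an integer $M\ge3$ with
\[
\log M\le C(d\din+d^2L)(L+T)\log\{Nd(L+T)\}
\]
and the following property. For any $N$ inputs, $\cF$ has a subset of at most $M$ functions such that every $\phi\in\cF$ is within $U/N$ of one of them at all these inputs.
\end{lemma}
\begin{proof}
The network has $p\le d\din+6d^2L$ parameters. Regard $\sigma(\bm W_f\bm h_{t,L}+\bm b_f)$ as layer $L+1$, and put $s=L+T+2$. Assign to stage $l+t$ the arguments of $\sigma$ in layer $l$ at time $t$, for all $N$ inputs. Assign to stage $s$ the numbers $\phi(\bm X_i)-jU/N$, for $1\le i\le N$ and integers $|j|\le N$. Each stage has at most $q=3N^2Td$ quantities.

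Partition the parameter space $\R^p$ by the signs of these quantities, one stage at a time. On a cell where all signs before stage $j$ are fixed, each earlier $\sigma$ acts as the identity or as zero. By induction, the quantities of stage $j$ agree on this cell with polynomials of degree at most $j$ in the parameters. So each stage splits each cell into at most $(11qs)^p$ parts, and there are at most $M=(11qs)^{ps}$ cells in the end. This $M$ satisfies the stated bound.

Two members of $\cF$ with parameters in the same cell take values in $[-U,U]$ and lie on the same side of each threshold $jU/N$ at each $\bm X_i$. They thus differ there by at most $U/N$. Choose one member of $\cF$ from each cell that contains one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The class is continuously parameterized by a subset of a Euclidean space, so the suprema below may be taken over a countable subclass. Write $\PP$ and $\PP_N$ for the population and sample means. Let $\zeta=z-f_0(\bm X)$, and for $\phi\in\cF$ put
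\[
g=\phi(\bm X)-f_0(\bm X),\qquad \mathcal L_\phi=g^2-2\zeta g,\qquad \psi=5g^2-12\zeta g.
\]
Here $\mathcal L_\phi=\{\phi(\bm X)-z\}^2-\zeta^2$. Thus $\PP\mathcal L_\phi=\cR(\phi)-\cR(f_0)$, and the definition of $\widehat f$ gives $\E\,\PP_N\mathcal L_{\widehat f}\le\inf_\phi\PP\mathcal L_\phi$. Since $\PP(\zeta g)=0$,
\[
4\PP\mathcal L_\phi-6\PP_N\mathcal L_\phi=(\PP-\PP_N)\psi-(\PP+\PP_N)g^2.
\]
By Jensen's inequality, the expected supremum of the right side can only increase when $\PP$ is replaced by the mean over an independent second sample of size $N$. Exchange the $i$-th points of the two samples according to independent uniform signs $\epsilon_i\in\{-1,1\}$. This preserves their joint law and the term in $g^2$. Splitting the supremum between the two samples then gives
\begin{equation}\label{eq:sym}
4\,\E\,\PP\mathcal L_{\widehat f}-6\inf_\phi\PP\mathcal L_\phi\le\frac2N\,\E\sup_\phi G_\phi,\qquad
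G_\phi=\sum_{i=1}^N(\epsilon_i\psi_i-g_i^2),
\end{equation}
where the subscript $i$ denotes evaluation at $(\bm X_i,z_i)$.

Condition on the sample, and let $V=36U+12\max_i|z_i|$. We have $|g_i|\le2U$ and $|\zeta_i|\le U+|z_i|$. It follows that $|\psi_i|\le V|g_i|$, and that $\epsilon_i\psi_i-g_i^2$ is a $V$-Lipschitz function of $g_i\in[-2U,2U]$. With $t=2/V^2$, the inequality $\cosh x\le\exp(x^2/2)$ yields
\[
\E_\epsilon\exp(tG_\phi)\le\exp\Big\{\sum_i(t^2V^2/2-t)g_i^2\Big\}=1.
\]
By Jensen's inequality, the expected maximum of $G_\phi$ over the subset from Lemma \ref{lem:cover} is at most $t^{-1}\log M$. Passing from this subset to all of $\cF$ adds at most $VU\le V^2/2$. Hence
\[
\E_\epsilon\sup_\phi G_\phi\le\tfrac12V^2(\log M+1)\le V^2\log M.
\]
Finally, Markov's inequality and a union bound give $\Pr\{\sigma_z\max_i|z_i|>\log(N\kappa)+x\}\le\exp(-x)$ for $x\ge0$. As $U\ge1$, it follows that $\E V^2\le C(U+\log N)^2$. Substitute this and the bound on $\log M$ into \eqref{eq:sym}, and divide by $4$.
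\end{proof}

\section{Proof of Prediction Error Bounds in Theorem \ref{thm:main} and Corollary \ref{cor:rate}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:size}, $d\ge\max\{\din,2\}$ and $L\ge T$. For $N\ge2$ and $U\ge1$, we also have
\[
U+\log N\le CU\log N\quad\text{and}\quad\log(2NdL)\le C\log N\,\log\max\{d,L\}.
\]
So the first term in Theorem \ref{thm:est} is at most $CU^2(\log N)^3d^2L^2\log\max\{d,L\}/N$. Since $\cR(\phi)-\cR(f_0)=\E\{\phi(\bm X)-f_0(\bm X)\}^2$, Theorem \ref{thm:approx} bounds the second term by $\frac32\cdot25\,U^2r^4D^{2k+1}(JI)^{-4\beta/D}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $J=\lceil cN^\eta\rceil$ and $I=\lceil cN^{\gamma-\eta}\rceil$. For a small enough constant $c>0$, condition \eqref{eq:size} holds for all large $N$. The two terms in Theorem \ref{thm:main} are then $O(N^{2\gamma-1}(\log N)^8)$ and $O(N^{-4\beta\gamma/D})$, and both exponents of $N$ equal $-2\beta/(D+2\beta)$.
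\end{proof}

\end{document}
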